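\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\def\proof{\noindent{\bf Proof.}\ \ }
\def\endproof{{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}

\title{Counting the vectors that basis pursuit reconstructs from spiky measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lecu\'e and Mendelson showed that a few large entries in an $N\times n$ iid matrix can stop basis pursuit from reconstructing even $1$-sparse vectors. We ask how many sparse vectors survive or, equivalently, how many faces the absolute convex hull of the columns has. We answer this for symmetric entries with a power tail of index $p>2$.

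For $N\ll n^{1/(2p)}$ the hull is exactly a cross-polytope, and at that scale it acquires a Poisson number of additional pairs of vertices. At the scale $N\asymp n^{1/p}$ it undergoes infinitely many sharp transitions, which we locate explicitly. Between the $d$-th transition and the next, all $d$-sparse vectors are reconstructed, while for each $k>d$ the number of reconstructed sign patterns of size $k$ is asymptotic to a constant times $n^dN^{k-d}$. In particular, at the first transition the number of vertices jumps from order $n^{1/p}$ to $2n$.
\end{abstract}

Let $\Gamma$ be an $N\times n$ matrix. Basis pursuit \emph{reconstructs} $v\in\R^n$ if $v$ is the only minimizer of $\|t\|_1$ subject to $\Gamma t=\Gamma v$. When this holds for all $d$-sparse vectors, $\Gamma$ has the exact reconstruction property ER($d$). Whether $v$ is reconstructed depends only on the signs of its coordinates, so the successes of the algorithm can be counted.

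\begin{Definition}
A pattern of size $k$ is a vector in $\{-1,0,1\}^n$ with $k$ nonzero coordinates. We denote by $f_k$ the number of patterns of size $k$ that are reconstructed.
\end{Definition}

For a matrix in general position and $k\le N$, $f_k$ is the number of faces with $k$ vertices of the polytope $K=\Gamma B_1^n$, where $B_1^n$ is the unit ball of $\ell_1^n$ (see \cite{D}). In particular, $2N\le f_1\le 2n$. The lower bound is attained when $K$ is a cross-polytope, that is, a linear image of $B_1^N$, and the upper bound when ER($1$) holds.

For iid entries with about $\log n$ subgaussian moments, ER($d$) holds once $N\gtrsim d\log(en/d)$; see \cite{LM17} and the refinements in \cite{DLR,AK}. With fewer moments this breaks down.

\begin{Theorem}[\cite{LM14,LM17}]\label{thm:LM}
There are absolute constants $c,C$ such that, if $n\ge C$, $2<p\le c\log n$ and $N\le c\sqrt p\,(n/\log n)^{1/p}$, there is a centred variable $x$ of variance one, with $\|x\|_{L_p}\le C\sqrt p$, for which a matrix of independent copies of $x$ violates ER($1$) with probability at least $1/2$.
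\end{Theorem}

The reason is that $N$ columns, each carrying a spike in a different row, span a perturbed cross-polytope that swallows an ordinary column. This exhibits one vector that is lost, and leads to the question studied here: \emph{how many vectors are not lost?} For example, is $K$ that cross-polytope and nothing more? And how does it grow into a polytope with $2n$ vertices when measurements are added?

We work with a law that does not depend on the dimensions. Throughout, $\Gamma=(x_{ij})$ has independent entries distributed as a symmetric random variable $x$ of variance one, whose density is
$$
(1+o(1))\,\frac{Ap}{2}\,|s|^{-p-1}\qquad\mbox{as }|s|\to\infty,
$$
for some $A>0$ and $p>2$. A normalized Student variable with $p$ degrees of freedom is an example. Let $x_1,x_2,\ldots$ be independent copies of $x$ and put
$$
R=(An)^{1/p},\qquad \rho=\frac NR\int_0^\infty e^{-w^p}dw,\qquad
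\theta_d=\frac{d}{\E|x_1+\cdots+x_d|},\qquad \theta_0=0.
$$
Thus $R$ is the scale of the largest entry in a row, and $\rho$ is the rescaled number of measurements. The sequence $(\theta_d)$ increases, by Jensen's inequality, and does so strictly because $x$ is unbounded. By the central limit theorem, $\theta_d=(1+o(1))\sqrt{\pi d/2}$. In the theorems below $N$ and $n$ tend to infinity, and `with high probability' means with probability tending to one.

\vskip0.3cm
\noindent{\bf Theorem A.} \textit{Fix $d\ge0$ and assume that $\rho\to\theta\in(\theta_d,\theta_{d+1})$. Then $\Gamma$ satisfies ER($d$) with high probability, and for every fixed $k>d$,
$$
\frac{f_k}{n^dN^{k-d}}\longrightarrow c_k(\theta)\in(0,\infty)\qquad\mbox{in probability},
$$
where $c_k(\theta)$ is the constant defined in \eqref{eq:ck}. Moreover, for $\theta<\theta_1$ one has $c_1(\theta)\ge2(1-\theta/\theta_1)^{-p}$, and the ratio of the two sides tends to $1$ as $\theta\uparrow\theta_1$.}
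\vskip0.3cm

So each $f_k$ climbs a staircase. It gains a factor of order $n/N$ at each of the points $\theta_1,\ldots,\theta_k$, and after the last one it equals the total number of patterns. Just below $\theta_1$ only $O(n^{1/p})$ coordinate vectors are reconstructed, and just above it all of them are.

Theorem A shows that $K$ is not a cross-polytope when $N$ is of order $n^{1/p}$. It stops being one at the square root of that scale.

\vskip0.3cm
\noindent{\bf Theorem B.} \textit{Assume that $\rho\to0$ and set $\lambda_N=pN\rho\,\E|x_1+x_2|$, which is a constant multiple of $N^2/n^{1/p}$. If $\lambda_N\to\lambda\in[0,\infty)$, then $f_1/2-N$ converges in distribution to a Poisson variable of mean $\lambda$. In particular, the probability that $K$ is a cross-polytope tends to $e^{-\lambda}$. If $\lambda_N\to\infty$, then $(f_1/2-N)/\lambda_N\to1$ in probability.}
\vskip0.3cm

In the opposite direction, the thresholds remain sharp when the sparsity grows.

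\vskip0.3cm
\noindent{\bf Theorem C.} \textit{Assume that $\rho\to\infty$ and $N\log n=o(R^2)$, and fix $0<\eta<1$. With high probability, $\Gamma$ satisfies ER($d$) for $d=\lfloor(1-\eta)2\rho^2/\pi\rfloor$. On the other hand, any given vector with at least $(1+\eta)2\rho^2/\pi$ nonzero coordinates is, with high probability, not reconstructed.}
\vskip0.3cm

The range in Theorem C is essentially the largest possible: ER($d$) requires $N\gtrsim d\log(en/d)$, which for $d\asymp\rho^2$ and $n$ polynomially larger than $d$ reads $N\log n\lesssim R^2$. In this range, reconstructing one vector costs asymptotically as much as reconstructing all vectors of the same sparsity. For gaussian matrices the two thresholds differ, by a factor that tends to $e$ as $N/n\to0$ \cite{DT}.

We are not aware of earlier face counts for this model in growing dimension. Convex hulls of heavy-tailed samples have been studied in a fixed dimension \cite{DMR} and for rotation invariant laws \cite{KTZ}. In high dimension, \cite{GKKMR} exhibits large deterministic bodies inside $K$, but such inclusions do not determine its faces. The critical cases $\rho\to\theta_d$, $d\ge1$, are not treated here.

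The idea of representing a vector by one spiky column from each row is taken from \cite{LM14}. The observation that two spikes in the same row can be made to cancel was used by Mendelson \cite{M} to show that column normalization does not help. Our main step, Lemma \ref{lem:local}, shows that asymptotically these two mechanisms account for every failure. It replaces basis pursuit by a variational problem that involves only the spikes in boundedly many rows.

\section{Proof of Theorem A}

We state the lemmas in the generality needed for all three theorems. Constants may depend on the law of $x$ and on the fixed parameters. When an estimate holds with high probability, its $o(\cdot)$ terms are deterministic and uniform in the vectors involved. We write $h_S$ for the restriction of $h$ to $S$.

For $h\in\ell_1$ let $\psi(h)=\E|\sum_jh_jx_j|$. This norm is invariant under permutations and changes of sign, and hence nondecreasing in each $|h_j|$. By the Khintchine and Jensen inequalities, and by averaging over permutations,
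\begin{equation}\label{eq:psi}
c\|h\|_2\le\psi(h)\le\|h\|_2,\qquad\psi(h)\ge\|h_S\|_1/\theta_d\quad\mbox{if }|S|\le d,\ d\geq1.
\end{equation}

Set $L=\log N$ and $T=R/L^4$. An entry is a \emph{spike} if $|x_{ij}|>T$. Write $\Gamma=Q+B$, where $Q$ contains the spikes and $B$ the other entries. A column is \emph{ordinary} if it has no spike, and \emph{simple} if it has exactly one. Let $J_i$ be the set of simple columns whose spike is in row $i$, and let $J=\bigcup_iJ_i$. A row is \emph{good} if all its spikes lie in simple columns. Finally, let $m_i=\max_{j\in J_i}|x_{ij}|$, attained at $j(i)$.

\begin{Lemma}\label{lem:spikes}
If $N\le R^2$, the following hold with high probability.
\begin{description}
\item{(a)} Each row has at most $2L^{4p}$ spikes, each column has at most $L$ spikes, and $m_i\ge R/\sqrt L$ for every $i$.
\item{(b)} All but $o(N/L)$ rows are good. If $N=O(R)$, all rows are good.
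\item{(c)} $\sum_im_i^{-2}=O(N/R^2)$ and $\sum_im_i^{-1}=(1+o(1))\rho$, whether the sums run over all rows or over the good ones.
\end{description}
\end{Lemma}

\proof
An entry is a spike with probability $q=(1+o(1))L^{4p}/n$. Since $p>2$, we have $Nq\le n^{-c}$, and the first two claims of (a) follow from binomial tail bounds. The probability that $J_i$ contains no spike of size at least $R/\sqrt L$ is $\exp(-(1+o(1))L^{p/2})=o(1/N)$, which gives the third.

The expected number of rows that are not good is at most $nN^2q^2=O(N^2L^{8p}/n)$. Now $n\gtrsim N^{p/2}$ in general, and $n\gtrsim N^p$ if $N=O(R)$. This proves (b).

The variables $m_i^*=\max_{j\le n}|x_{ij}|$ are iid and equal $m_i$ on good rows. The probability $\Pr(R/m_i^*>w)$ converges to $e^{-w^p}$, and it is at most $e^{-w^p/2}$ for all $w\le\sqrt L$ once $N$ is large. Hence all the moments of $\min\{R/m_i^*,\sqrt L\}$ converge, and the mean tends to $\int_0^\infty e^{-w^p}dw$. Part (c) follows from Chebyshev's inequality, as the other rows are negligible by (a) and (b).
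\endproof

Define $D:\R^N\to\R^n$ by $Dy=\sum_i(y_i/x_{ij(i)})e_{j(i)}$ and put $W=DB$. Then $QD$ is the identity, so
\begin{equation}\label{eq:factor}
\Gamma=Q(I+W),\qquad\|Wh\|_1=\sum_{i=1}^N\frac{|(Bh)_i|}{m_i}.
\end{equation}
Moreover, $Bh=-Qh$ on $\ker\Gamma$, and therefore
\begin{equation}\label{eq:row}
|(Bh)_i|/m_i\le\|h_{J_i}\|_1\qquad\mbox{if $h\in\ker\Gamma$ and row $i$ is good.}
\end{equation}

We need a law of large numbers for the sum in \eqref{eq:factor}. There are two cases, each with a set of columns $\Omega$ and a level $b$.
\begin{description}
\item{(I)} $R=O(N)$ and $N\log n=o(R^2)$. Here $\Omega=\{1,\ldots,n\}$ and $b=T$.
\item{(II)} $N=o(R)$. Here $\Omega=J$ and $b=\min\{T,N^\beta\}$, for a fixed $\beta\in(2/p,1)$.
\end{description}
Theorems A and C fall under (I), and Theorem B under (II). In both cases, on the event of Lemma \ref{lem:spikes},
\begin{equation}\label{eq:small}
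\log|\Omega|=O(L),\qquad(\sqrt{NL}+bL^{3/2})/R=o(\min\{1,\rho\}).
\end{equation}
Let $\bar X$ have independent coordinates distributed as $x$ conditioned on $|x|\le b$. Since $b\to\infty$, such a coordinate can be coupled with $x$ so that the difference has mean zero and variance $o(1)$. By \eqref{eq:psi}, uniformly in $h$,
\begin{equation}\label{eq:trunc}
\E|\inr{\bar X,h}|=(1+o(1))\psi(h).
\end{equation}

\begin{Lemma}\label{lem:lln}
Assume (I) or (II). Let $\phi$ be a $1$-Lipschitz function with $\phi(0)=0$, which may depend on $N$. With high probability, $|B_{ij}|\le b$ for all $i$ and all $j\in\Omega$, and for every $h\in B_1^n$ supported in $\Omega$,
$$
\Big|\sum_i\frac{\phi((Bh)_i)-\E\phi(\inr{\bar X,h})}{m_i}\Big|=o(\min\{1,\rho\}).
$$
The sum may be taken over all rows or over the good ones.
\end{Lemma}

\proof
Condition on a matrix $Q$ that satisfies Lemma \ref{lem:spikes}. The bound on the entries is automatic if $b=T$, and otherwise it fails with probability $O(N|J|N^{-\beta p})=o(1)$. Condition on this bound as well. The entries of $B$ in the columns $\Omega$ are now independent. They vanish at the spikes and are distributed as coordinates of $\bar X$ elsewhere.

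By symmetrization, the contraction principle \cite[Theorem 4.12]{LT} and Bernstein's inequality,
\begin{align*}
\E\sup_h\Big|\sum_i\frac{\phi((Bh)_i)-\E\phi((Bh)_i)}{m_i}\Big|
&\le4\,\E\max_{j\in\Omega}\Big|\sum_i\frac{\eps_iB_{ij}}{m_i}\Big|\\
&\lesssim\Big(L\sum_im_i^{-2}\Big)^{1/2}+\frac{bL}{\min_im_i},
\end{align*}
where the $\eps_i$ are independent signs. This is $o(\min\{1,\rho\})$ by \eqref{eq:small}, and Markov's inequality applies.

Finally, $|\E\phi((Bh)_i)-\E\phi(\inr{\bar X,h})|$ is at most the sum of $|h_j|$ over the spikes of row $i$. By Lemma \ref{lem:spikes}(a), these differences contribute at most $L^{3/2}/R$ in total.
\endproof

The next lemma gives the first assertion of Theorem A, which is empty when $d=0$.

\begin{Lemma}\label{lem:ER}
Assume (I). If $d=d(N)\ge1$ and $\rho\ge(1+\eta)\theta_d$ for a fixed $\eta>0$, then $\Gamma$ satisfies ER($d$) with high probability.
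\end{Lemma}

\proof
Apply Lemma \ref{lem:lln} to $\phi(z)=\min\{|z|,\Lambda\}$, where $\Lambda=L^{1/4}/\rho$. If ER($d$) fails, then by the null space property \cite[Theorem 4.5]{FR} there are $h\in\ker\Gamma$ and a set $S$ with $|S|\le d$, $\|h\|_1=1$ and $\|h_S\|_1\ge1/2$. By \eqref{eq:psi}, there is $0<a\le1$ with $\psi(ah)=(1+\eta)/(2\rho)$, and $\|ah\|_2=O(1/\rho)$. Since $\phi(z)\ge\phi(az)\ge|az|-(az)^2/\Lambda$, \eqref{eq:trunc} gives
$$
\E\phi(\inr{\bar X,h})\ge\frac{1+\eta-o(1)}{2\rho},\qquad\mbox{and so}\qquad
\sum_{i\ {\rm good}}\frac{\phi((Bh)_i)}{m_i}\ge\frac{1+\eta}2-o(1).
$$
At most $d\le\theta_d^2\le\rho^2$ of the sets $J_i$ meet $S$, and the corresponding rows contribute at most $\rho^2\Lambda\sqrt L/R=O(NL^{3/4}/R^2)=o(1)$. By \eqref{eq:row}, the remaining good rows contribute at most $\|h_{S^c}\|_1\le1/2$. This is a contradiction.
\endproof

We turn to individual patterns. For a pattern $v$ with support $S\subset\Omega$, put
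\begin{align*}
g(v)&=\min\big\{\|h_{S^c}\|_1:\ h\in\ker\Gamma,\ \inr{v,h}=1\big\},\\
g_0(v)&=\min\big\{\|h_{S^c}\|_1+\rho\,\psi(h):\ h\in\ker Q,\ \inr{v,h}=1\big\},
\end{align*}
where $h$ is supported in $\Omega$ and $\min\emptyset=\infty$. For small $\eps>0$,
$$
\|v-\eps h\|_1=\|v\|_1+\eps\big(\|h_{S^c}\|_1-\inr{v,h}\big).
$$
Almost surely any $N$ columns of $\Gamma$ are linearly independent. Hence, in case (I), a pattern of size at most $N$ is reconstructed if and only if $g(v)>1$.

\begin{Lemma}\label{lem:local}
Assume either that $\rho\to\theta\in(0,\infty)$ and $k$ is fixed, or that $\rho\to0$ and $k=1$. With high probability, every pattern $v$ of size $k$ supported in $\Omega$ satisfies
$$
\min\{g(v),2\}=\min\{g_0(v),2\}+o(\rho).
$$
\end{Lemma}

\proof
Here all rows are good. By Lemma \ref{lem:lln} with $\phi(z)=|z|$, together with \eqref{eq:small} and \eqref{eq:trunc}, every $h\in\R^\Omega$ satisfies
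\begin{equation}\label{eq:W}
\|Wh\|_1=\rho\,\psi(h)+o(\rho)\|h\|_1,\qquad\|Wh\|_\infty=o(\rho)\|h\|_1.
\end{equation}
The vector $Wh$ is supported in $J\subset\Omega$, and $\psi(Wh)\le(\|Wh\|_1\|Wh\|_\infty)^{1/2}=o(\rho)\|h\|_1$. Applying \eqref{eq:W} to $Wh$ gives $\|W^2h\|_1=o(\rho)\|h\|_1$. Thus $I+W$ is invertible on $\R^\Omega$, and its inverse $(I-W)(I-W^2)^{-1}$ has norm $O(1)$ on $\ell_1$.

Suppose that $g_0(v)\le2$ and let $h$ be a minimizer. Then $\|h\|_1=O(1)$: this is clear if $k=1$, and otherwise $\|h_S\|_1\le\theta_k\psi(h)\le2\theta_k/\rho$. By \eqref{eq:factor}, $h'=(I+W)^{-1}h$ lies in $\ker\Gamma$. Since $h'=h-Wh+W^2h'$, \eqref{eq:W} yields
$$
\inr{v,h'}=1+o(\rho),\qquad\|h'_{S^c}\|_1\le\|h_{S^c}\|_1+\rho\,\psi(h)+o(\rho).
$$
Rescaling $h'$ shows that $g(v)\le g_0(v)+o(\rho)$.

Conversely, suppose that $g(v)\le2$ and let $h'$ be a minimizer. Let $U$ be the union of $S$ and of the (at most $k$) sets $J_i$ that meet $S$. Summing \eqref{eq:row} over the other rows,
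\begin{equation}\label{eq:outside}
\|h'_{U^c}\|_1\ge\|Wh'\|_1-k\|Wh'\|_\infty\ge\rho\,\psi(h')-o(\rho)\|h'\|_1.
\end{equation}
Again $\|h'\|_1=O(1)$: this is clear if $k=1$, and otherwise it follows from \eqref{eq:outside} and $\|h'\|_1\le2+\theta_k\psi(h')$.

Set $h=((I+W)h')_U$. We have $(I+W)h'\in\ker Q$, and each $J_i$ is either contained in $U$ or disjoint from it. Hence $h\in\ker Q$. Also, $U$ contains at most $k$ of the indices $j(i)$, so $\|h-h'_U\|_1\le k\|Wh'\|_\infty=o(\rho)$. It follows that $\inr{v,h}=1+o(\rho)$ and, by the monotonicity of $\psi$ and \eqref{eq:outside},
$$
\|h_{S^c}\|_1+\rho\,\psi(h)\le\|h'_{U\setminus S}\|_1+\rho\,\psi(h')+o(\rho)\le\|h'_{S^c}\|_1+o(\rho).
$$
Therefore $g_0(v)\le g(v)+o(\rho)$.
\endproof

For the rest of the section assume that $\rho\to\theta\in(\theta_d,\theta_{d+1})$, and put $r=k-d\ge1$. Given $a\in(0,\infty)^r$ and nonnegative null sequences $s^1,\ldots,s^r$, define
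\begin{equation}\label{eq:Phi}
\Phi_\theta(a;s^1,\ldots,s^r)=\inf\Big\{\sum_{l=1}^r\|t^l\|_1+\theta\,\psi(u,t^1,\ldots,t^r)\Big\}.
\end{equation}
The infimum is over $u\in\R^k$ and $t^1,\ldots,t^r\in\ell_1$ such that $\sum_ju_j=1$ and $\inr{t^l,s^l}=u_la_l$ for $l\le r$, and $\psi$ is applied to the concatenation. Changing signs and dividing by $\|u\|_1$ shows that one may require $u\ge0$.

Suppose that the support of $v$ consists of $d$ ordinary columns and $r$ simple columns with spikes in distinct rows. Let $Ra_l$ be the moduli of these spikes, and let $Rs^l$ list the moduli of the other spikes in the corresponding rows, padded with zeros. In the definition of $g_0(v)$ one may replace $h$ by $h_U$, and all signs may be absorbed into $h$. Thus, when all rows are good,
\begin{equation}\label{eq:g0}
g_0(v)=\Phi_\rho(a;s^1,\ldots,s^r).
\end{equation}

Given nonincreasing null sequences $\Pi^1,\ldots,\Pi^r$, a \emph{selection} is a choice of one nonzero term $a_l$ from each. Its \emph{value} is \eqref{eq:Phi}, where $s^l$ consists of the remaining terms of $\Pi^l$. Let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. Take $\Pi^1,\ldots,\Pi^r$ to be independent copies of $\Pi=(\tau_j^{-1/p})_{j\ge1}$, and let $Z$ be the number of selections whose value exceeds $1$. The constant in Theorem A is
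\begin{equation}\label{eq:ck}
c_k(\theta)=\frac{2^k}{d!\,r!}\,\E Z.
\end{equation}

\begin{Lemma}\label{lem:Phi}
The following hold.
\begin{description}
\item{(a)} There is $\eta>0$ such that, for all parameters close enough to $\theta$, a selection of value at least $1-\eta$ satisfies $a_l\ge\eta\max\Pi^l$ for every $l$.
\item{(b)} $\Phi$ is continuous in $(\theta,a,s^1,\ldots,s^r)$, for the supremum norm, wherever no $s^l$ is zero.
\item{(c)} For independent copies of $\Pi$, almost surely $Z\ge1$ and no selection has value exactly $1$.
\end{description}
\end{Lemma}

\proof
For (a), suppose that $a_l$ is not the first term of $\Pi^l$. Let $u$ equal $1/(d+1)$ at $l$ and at its last $d$ coordinates. Let $t^l$ be supported at the largest term of $s^l$, and let the other $t$'s vanish. This shows that the value is at most $\theta/\theta_{d+1}+(1+\theta)a_l/\max\Pi^l$, and $\theta/\theta_{d+1}<1$.

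For (b), nearly optimal points are locally bounded in $\ell_1$. After a small change of the data, the constraints are restored by a small change of each $t^l$ at the largest term of $s^l$.

For (c), first select the largest term of each sequence. Then $\|t^l\|_1\ge u_la_l/\max s^l$ and $a_l>\max s^l$. If $d\ge1$, then also $\theta\psi(u)\ge(\theta/\theta_d)\sum_{j>r}u_j$, with $\theta/\theta_d>1$. So the value exceeds $1$, and $Z\ge1$.

Next, fix nonzero $s^1,\ldots,s^r$ and suppose that $\Phi_\theta(a;s^1,\ldots,s^r)=1$. Along a minimizing sequence, $\sum_l\|t^l\|_1$ stays bounded away from zero. Indeed, otherwise $u_1,\ldots,u_r\to0$ along a subsequence. This is impossible if $d=0$, and forces the infimum to be at least $\theta/\theta_d>1$ if $d\ge1$. Replacing each $t^l$ by $\mu t^l$ now shows that $\Phi_\theta(\mu a;s^1,\ldots,s^r)<1$ for every $0<\mu<1$.

Hence the set of $a$ for which the value is $1$ meets each ray at most once, and has Lebesgue measure zero. The sequence $\Pi$ is a Poisson process with intensity $ps^{-p-1}ds$. By Mecke's formula \cite[Theorem 4.1]{LP}, the expected number of selections of value $1$ is
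$$
\E\int{\bf 1}\{\Phi_\theta(a;\Pi^1,\ldots,\Pi^r)=1\}\prod_{l=1}^rpa_l^{-p-1}da_l=0.
$$
\endproof

\noindent{\bf Proof of Theorem A.}\ \
Let $\Pi_i$ be the nonincreasing sequence of the moduli of the spikes in row $i$, divided by $R$ and padded with zeros. These sequences are iid. By the Poisson limit theorem for order statistics, $\Pi_i$ converges to $\Pi$ in the sense of finite-dimensional distributions. By monotonicity, it also converges in distribution for the supremum norm.

Let $\nu_i$ count the nonzero terms of $\Pi_i$ that are at least $\eta\max\Pi_i$, with $\eta$ as in Lemma \ref{lem:Phi}. All moments of $\nu_i$ are bounded in $N$. Indeed, for $z=j^{-1/(2p)}$, the event $0<\max\Pi_i<z$ has probability at most $e^{-\sqrt j/2}$, while the number of terms that are at least $\eta z$ is binomial with mean $O(\sqrt j)$. So $\Pr(\nu_i>j)\le Ce^{-c\sqrt j}$.

Let $\eps_N\to0$ bound the error in Lemma \ref{lem:local}. For distinct rows $i_1,\ldots,i_r$, let $Z^\pm_{i_1\ldots i_r}$ count the selections from $\Pi_{i_1},\ldots,\Pi_{i_r}$ with $\Phi_\rho>1\mp\eps_N$. By Lemma \ref{lem:Phi}, both counts converge in distribution to $Z$ and are bounded by $\nu_{i_1}\cdots\nu_{i_r}$. Thus their means converge to $\E Z\in[1,\infty)$ and their variances are bounded. Counts attached to disjoint sets of rows are independent, so Chebyshev's inequality gives
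\begin{equation}\label{eq:U}
\binom Nr^{-1}\sum_{i_1<\cdots<i_r}Z^\pm_{i_1\ldots i_r}\longrightarrow\E Z\qquad\mbox{in probability}.
\end{equation}

We now sort the patterns of size $k$. Recall that, with high probability, every column is ordinary or simple and $|J|\le2NL^{4p}$, while $n\asymp N^p$.

If the support of $v$ contains a set $S'$ of $d+1$ ordinary columns, then $h=v_{S'}/(d+1)$ shows that $g_0(v)\le\rho/\theta_{d+1}$. By Lemma \ref{lem:local}, no such pattern is reconstructed. The patterns with fewer than $d$ ordinary columns number $O(n^{d-1}|J|^{r+1})$. Those with $d$ ordinary columns and two spikes in the same row number $O(n^dN^{r-1}L^{4pr})$. Both quantities are $o(n^dN^r)$.

The remaining patterns satisfy \eqref{eq:g0}. By Lemma \ref{lem:local}, the number of them that are reconstructed lies between the two quantities
$$
2^k\binom{n-|J|}d\sum_{i_1<\cdots<i_r}Z^\pm_{i_1\ldots i_r}.
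$$
Together with \eqref{eq:U}, this proves that $f_k/(n^dN^{k-d})\to c_k(\theta)$.

Finally, let $d=0$ and $k=1$. Writing $w=a/\max s$, we have
\begin{equation}\label{eq:sandwich}
w+\theta\,\E|x|\le\Phi_\theta(a;s)\le w+\theta\,\E|x_1+wx_2|.
\end{equation}
The lower bound holds because $\|t\|_1\ge w$, and the upper bound is obtained by supporting $t$ at the largest term of $s$. For $0<w<1$, the expected number of terms of $\Pi$ that exceed $w\max\Pi$ is $1+(w^{-p}-1)\E\tau_1=w^{-p}$. Hence
$$
(1-\theta/\theta_1)^{-p}\le\E Z\le w_\theta^{-p},\qquad\mbox{where}\quad w_\theta+\theta\,\E|x_1+w_\theta x_2|=1,\quad w_\theta>0.
$$
Since $x$ is symmetric and has no atom at zero, $\E|x_1+wx_2|=\E\max\{|x_1|,w|x_2|\}=\E|x|+o(w)$ as $w\downarrow0$. So $w_\theta/(1-\theta/\theta_1)\to1$ as $\theta\uparrow\theta_1$.
\endproof

\section{Proof of Theorem B}

We are in case (II), and we begin by discarding the ordinary columns. Condition on a matrix $Q$ that satisfies Lemma \ref{lem:spikes}. For an ordinary column $j$, $\|We_j\|_1=\sum_i|B_{ij}|/m_i$ is a sum of independent variables with values in $[0,L^{-3}]$, and its mean is at most $2\rho$. By Chernoff's bound,
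$$
\Pr\big(\|We_j\|_1\ge1/4\big)\le(8e\rho)^{L^3/4}.
$$
This is $o(1/n)$, because $n\asymp(N/\rho)^p$ and $\rho\to0$.

By \eqref{eq:W}, $W$ has norm $O(\rho)$ on $\ell_1^J$. So, with high probability, for every ordinary $j$ the vector $t=(I+W)^{-1}We_j\in\R^J$ satisfies $\|t\|_1\le1/2$ and $\Gamma t=QWe_j=\Gamma e_j$. Thus $K$ is the absolute convex hull of the columns in $J$, and no ordinary column is a vertex. A column $j\in J$ is a vertex exactly when $g(e_j)>1$.

By Lemma \ref{lem:local}, this is decided, up to an error $o(\rho)$, by the value $\Phi_\rho$ with $d=0$ and $k=1$. Put $\kappa=\E|x_1+x_2|$, fix $0<\eta<\kappa$, and consider a row with $\Pi_i=(s_1,s_2,\ldots)$. By \eqref{eq:sandwich}, the column of $s_1$ has value at least $1+\rho\,\E|x|$, so it is a vertex. For the same reason, if $j\ge2$ and $s_j<(1-(\kappa+\eta)\rho)s_1$, the column of $s_j$ has value at most $1-\eta\rho$ and is not a vertex.

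We claim that the column of $s_2$ is a vertex whenever
$$
w:=s_2/s_1\ge1-(\kappa-\eta)\rho\qquad\mbox{and}\qquad s_3<(1-\sqrt\rho)s_1.
$$
Let $t_1s_1+\sum_{j\ge3}t_js_j=s_2$ and put $z=\sum_{j\ge3}|t_j|$. Then $|t_1-w|\le(1-\sqrt\rho)z$. Therefore $\|t\|_1\ge w+\sqrt\rho\,z$ and $\psi(1,t)\ge\psi(1,t_1)\ge\kappa-(1-w)-z$. It follows that
$$
\|t\|_1+\rho\,\psi(1,t)\ge w+\kappa\rho-\rho(1-w)+(\sqrt\rho-\rho)z\ge1+\eta\rho-\kappa\rho^2,
$$
which proves the claim.

It remains to count near ties. We consider only rows with $s_1\ge L^{-1/2}$, which with high probability means all rows. For $\alpha>0$, let $Y_\alpha$ be the number of such rows with $s_2\ge(1-\alpha\rho)s_1$. Let $Y'$ be the total number, over such rows, of ordered pairs of distinct indices $j,j'\ge2$ with $s_j\ge(1-2\kappa\rho)s_1$ and $s_{j'}\ge(1-\sqrt\rho)s_1$. We have shown that, with high probability,
\begin{equation}\label{eq:Y}
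Y_{\kappa-\eta}-Y'\le f_1/2-N\le Y_{\kappa+\eta}+Y'.
\end{equation}

Given $s_1$ and its position, the other $n-1$ entries of the row are iid. By the assumption on the density, for $\delta\to0$ each of them has modulus at least $(1-\delta)Rs_1$ with probability $(1+o(1))p\delta s_1^{-p}/n$, uniformly in $s_1\ge L^{-1/2}$. The proof of Lemma \ref{lem:spikes}(c) shows that $s_1^{-p}{\bf 1}\{s_1\ge L^{-1/2}\}$ has a bounded second moment and that its mean tends to $1$. Since the rows are independent, $Y_\alpha$ is binomial with parameters $N$ and $(1+o(1))p\alpha\rho$, while $\E Y'=O(N\rho^{3/2})=o(\lambda_N)$.

In particular, $Y_\kappa$ obeys the two limit laws stated in Theorem B. It lies between $Y_{\kappa-\eta}$ and $Y_{\kappa+\eta}$, and $\E(Y_{\kappa+\eta}-Y_{\kappa-\eta})=(2\eta/\kappa+o(1))\lambda_N$. Since $\eta$ is arbitrary, the theorem follows from \eqref{eq:Y} and Markov's inequality.
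\endproof

\section{Proof of Theorem C}

The first assertion follows from Lemma \ref{lem:ER}, because $\theta_d=(1+o(1))\sqrt{\pi d/2}$.

For the second we use a bound of Bandeira and van Handel \cite[Corollary 3.6]{BvH}, applied to the symmetric dilation. Suppose that an $N\times N$ matrix $M$ has independent symmetric entries bounded by $\sigma_*$, and that the variances in each row and each column sum to at most $\sigma^2$. Then $\E\|M\|_{2\to2}\lesssim\sigma+\sigma_*\sqrt{\log N}$. Given $Q$ as in Lemma \ref{lem:spikes}, this applies to $M=BD$ with $\sigma=\sqrt{NL}/R$ and $\sigma_*=L^{-7/2}$. Hence $\|BD\|_{2\to2}\to0$ in probability.

Let $v$ be the given vector, and fix $d=\lceil(1+\eta)2\rho^2/\pi\rceil$ indices in its support. Let $u$ equal the sign of $v$ at those of the $d$ indices whose columns are ordinary, and zero elsewhere. A column is ordinary with probability $1-o(1)$, so with high probability $\|u\|_1=(1-o(1))d$ and $\psi(u)=(1+o(1))\sqrt{2d/\pi}$. Set
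$$
t=D(I+BD)^{-1}Bu.
$$
Since $\Gamma D=I+BD$ and $Qu=0$, we have $\Gamma t=Bu=\Gamma u$. By the Cauchy--Schwarz inequality, when $\|BD\|_{2\to2}\le1/2$,
$$
\|t\|_1\le\|Wu\|_1+2\Big(\sum_im_i^{-2}\Big)^{1/2}\|BD\|_{2\to2}\|Bu\|_2.
$$
As $\E\|Bu\|_2^2\le Nd$, the second term is $o(\rho\sqrt d)=o(d)$ with high probability. By Lemma \ref{lem:lln} and \eqref{eq:trunc}, the first term is
$$
(1+o(1))\rho\,\psi(u)+o(d)=\big((1+\eta)^{-1/2}+o(1)\big)d.
$$
Thus $\|t\|_1<\|u\|_1$. For small $\eps>0$, the vector $v+\eps(t-u)$ has the same measurements as $v$, and its $\ell_1$ norm is at most $\|v\|_1-\eps\|u\|_1+\eps\|t\|_1<\|v\|_1$. Therefore $v$ is not reconstructed.
\endproof

\end{document}
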